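# The "Binarize and Project" closure is EXPTIME-complete in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Roy's "Binarize and Project" method, each bounded integer variable is expanded into an ordered sum of binary variables, lift-and-project cuts are generated for the expansion, and the result is projected back. The expansion grows with the largest range $b$ of a variable, although the final relaxation lies in the original space. We ask whether this relaxation can be computed exactly without paying for the expansion, and show that it cannot.

For every fixed $k\ge1$, with data written in binary, it is EXPTIME-complete to decide whether the projection of the $k$-th lift-and-project closure is empty, or contains a given point. This holds for pure integer programs whose numbers of variables and constraints are bounded by constants depending only on $k$. On this class, integer programming itself is polynomial. Moreover, for no $\delta>0$ can a deterministic multitape Turing machine solve these problems in time $b^{1-\delta}$ times a polynomial in the input size.

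*Key words:* Binary reformulation, Lift-and-project closure, Fixed dimension, Computational complexity.

## 1. Introduction

Let

$$\min\{cx : x\in P\cap\mathbb Z^n\} \tag{1}$$

be an integer program, where $P$ is a rational polytope in a box $S=\prod_i[l_i,l_i+b_i]$ with integer bounds. We write $b=\max_i b_i$. All data, bounds included, are written in binary.

Roy [14] proposed to strengthen $P$ by substituting

$$x_i=l_i+\sum_{t=1}^{b_i}z_i^t,\qquad 1\ge z_i^1\ge\dots\ge z_i^{b_i}\ge0, \tag{2}$$

generating lift-and-project cuts [3] on the variables $z$, and projecting back onto $x$. We denote by $B_k(P)$ the projection of the $k$-th lift-and-project closure. It is the best relaxation that the method can return using cuts of rank at most $k$.

The size of (2) is exponential in the input size. Roy left variables of range above 500 unexpanded, and suggested expanding only part of each range. It is therefore natural to ask whether the dependence on $b$ belongs to the implementation or to the set $B_k(P)$ itself.

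There is reason to expect the former. A single disjunction on $z_i^t$ projects onto an ordinary disjunction on $x_i$ [14, Remark 10]. If we project first and intersect afterwards, we obtain

$$E(P)=\bigcap_{i,\ t\in\mathbb Z}\operatorname{conv}\{x\in P: x_i\le t-1\text{ or }x_i\ge t\}.$$

Membership in $E(P)$ is polynomial, since a point violates at most $n$ of these disjunctions. The set $B_1(P)\subseteq E(P)$ uses the same disjunctions, but intersects before projecting.

Our main result, Theorem 8, is that this change of order makes membership EXPTIME-complete, even with a bounded number of variables and constraints. The same holds for emptiness, for computing the bound, and for every fixed $k$. Problem (1) is polynomial in fixed dimension [13], so the relaxation is provably harder than the problem it relaxes. No complexity assumption is needed. This also bears on Roy's closing question of how his cuts compare with disjunctive programming in the original space.

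Earlier work on (2) concerns its strength. Bonami and Margot [7] show that rank two gives the integer hull of a pure integer problem in two variables, but not in higher dimension. Dash, Günlük and Hildebrand [10] show that (2) is a strongest variable-by-variable binarization for split cuts. Aprile, Conforti and Di Summa [1] count the convexifications needed to remove fractional vertices. That intersecting before projecting can strengthen a closure is shown by Bodur, Dash and Günlük [6]. We know of no previous hardness result for $B_k(P)$.

For comparison, separation over the Chvátal–Gomory and split closures is NP-hard when the dimension varies [11, 9]. The former closure has polynomial size in fixed dimension [5], and the latter has polynomial size in the plane [4]. The closest result in spirit is the NP-hardness of another pseudo-polynomial procedure, integer bound propagation [8].

Our reduction starts from linear programs with exponentially many identical stages. Their hardness is known in closely related forms [16, 17], as is that of value iteration [2]. The new step is to recover such a program exactly from one lift-and-project closure of a polytope with a bounded number of rows and columns.

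Section 2 represents points of the reformulation by concave curves and gives an example. Section 3 shows how to constrain these curves. Section 4 embeds a multistage linear program in them, and Section 5 proves the main result. Section 6 discusses its limits.

## 2. The closure in terms of profiles

Let $Z$ be the set of vectors $z$ satisfying the inequalities in (2), and let $x(z)$ be given by the equations in (2).

**Definition 1.** (Projected closure) Let $P_{01}=\{z\in Z:x(z)\in P\}$. For a polytope $Q\subseteq Z$, put

$$C(Q)=\bigcap_{i,t}\operatorname{conv}\{z\in Q: z_i^t\in\{0,1\}\}.$$

Then $B_k(P)=\{x(z):z\in C^k(P_{01})\}$.

**Definition 2.** (Profile) Fix a length $L\ge1$. The profile of $z\in Z$ is the map $f:[0,L]\to\mathbb R^n$ given by

$$f_i(s)=l_is+\sum_t\min(s,Lz_i^t).$$

Each $f_i$ is concave and piecewise linear, with integer slopes between the bounds of $x_i$. Also $f(0)=0$ and $f(L)=Lx(z)$. Conversely, any $n$ concave piecewise linear functions with such slopes and with value $0$ at $0$ form a profile: take for $Lz_i^t$ the length of the interval on which $f_i$ has slope at least $l_i+t$. A *kink* is a point of $(0,L)$ at which a slope changes.

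If $z_i^t$ is read as the probability that $x_i\ge l_i+t$, then $f_i$ is a Lorenz curve, and part (b) below is the classical comonotone coupling.

**Proposition 1** *Let $z\in Z$ have profile $f$.*

*(a) If $z\in C(P_{01})$, then for every $i$ and every $s\in[0,L]$ there is a vector $w$ with*

$$w\in sP,\qquad f(L)-w\in(L-s)P,\qquad w\le f(s),\qquad w_i=f_i(s).$$

*(b) For $0<s<L$, define componentwise $z^+=\min(Lz,s)/s$ and $z^-=\max(Lz-s,0)/(L-s)$. Then $z^\pm\in Z$ and*

$$Lz=sz^++(L-s)z^-,\qquad x(z^+)=\frac{f(s)}s,\qquad x(z^-)=\frac{f(L)-f(s)}{L-s}.$$

*If $s=Lz_i^t$, then component $(i,t)$ equals $1$ in $z^+$ and $0$ in $z^-$.*

**Proof:** Part (b) follows by substitution. In (a), take $w=f(s)$ when $s\in\{0,L\}$.

Suppose next that $s=Lz_i^t\in(0,L)$. Then $Lz=sz'+(L-s)z''$, where $z',z''\in P_{01}$ have component $(i,t)$ equal to $1$ and $0$ respectively. The vector $w=s\,x(z')$ satisfies the first two conditions. Since $sz'\le\min(s,Lz)$ componentwise, $w\le f(s)$. By the ordering constraints, component $(i,t')$ of $z'$ is $1$ for $t'\le t$, and that of $z''$ is $0$ for $t'\ge t$. So $sz'=\min(s,Lz)$ throughout block $i$, and $w_i=f_i(s)$.

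Any other $s$ lies between two consecutive values already treated for the index $i$, and we interpolate $w$ linearly. The conditions are preserved because $P$ is convex, $f_i$ is affine on that interval, and the other $f_j$ are concave. ∎

**Example 1** Let $P=\{x\in[0,b]^2:x_1-x_2\ge\frac12\}$ with $b\ge2$, and minimize $x_1-x_2$. The minimum over $E(P)$ is $\frac12$, attained at $(\frac32,1)$. We show that the minimum over $B_1(P)$ is $b/(2b-1)$.

Take $L=2b-1$. For $z\in C(P_{01})$, put $d(s)=f_1(s)-f_2(s)-s/2$. Proposition 1(a), with $i=2$ and then $i=1$, gives $0\le d(s)\le d(L)$. The slopes of $d$ lie in $\mathbb Z+\frac12$, so $d$ increases at both ends. Hence $f_2$ starts with slope at most $b-1$, and $f_1$ ends with slope at least $1$.

It follows that $d$ has at most $2b-2$ kinks, and so at most $L$ monotone pieces. Each piece has length at most $2d(L)$. Thus $d(L)\ge\frac12$, that is, $x_1-x_2\ge b/(2b-1)$. By Proposition 1(b), equality is attained by giving $f$ the slopes

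$$(b,b-1),\ (b-1,b-1),\ (b-1,b-2),\ \dots,\ (1,1),\ (1,0)$$

on successive unit intervals. Equality requires $2b-2$ kinks, so every optimal $z$ has at least $2b-2$ fractional components.

In this example, one inequality forces exponentially many evenly spaced kinks. We shall use them as a clock.

## 3. Constraining the profiles

**Definition 3.** (Band) Fix $L$, a box $S$ and a rational target $\bar x\in S$, and consider profiles with $f(L)=L\bar x$. A band is a condition with rational data of the form

$$\lambda\le d(s):=af(s)+\beta s+\gamma\le\mu\qquad\text{for all }s\in[0,L],$$

where $\lambda\le d(0)\le\mu$ and $\lambda+\mu=d(0)+d(L)$. The values $d(0)$ and $d(L)$ do not depend on $f$.

The upper inequality is called *enforced* if the row vector $a$ has exactly one positive entry. The lower inequality is called *enforced* if $a$ has exactly one negative entry.

**Proposition 2** *Given $q$ bands on $n$ variables, one can build in polynomial time a polytope $P$ and a point $x^*$ such that:*

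*(i) if some profile with $f(L)=L\bar x$ satisfies all the bands, then $x^*\in B_1(P)$;*

*(ii) if $B_1(P)\ne\emptyset$, then some profile with $f(L)=L\bar x$ satisfies all the enforced inequalities.*

*The polytope has $q+1$ additional variables, all binary, and $O(n+q)$ inequalities.*

**Proof:** Index the bands by $e$. After subtracting a constant, we may assume $\gamma_e=0$. Changing the sign of a band preserves its enforced inequalities, so we may also assume $\delta_e:=d_e(L)\le0$. Thus $\mu_e\ge0$ and $\lambda_e=\delta_e-\mu_e$.

Let $V>0$ bound every $|a_ex+\beta_e|$ on $S$, and let $M=V+\max_e\mu_e$. Define

$$P^0=\{(x,y)\in S\times[0,1]^q: a_ex+\beta_e\le My_e\text{ for all }e\},\qquad \bar y_e=\frac{\mu_e}{LM},$$

where the $y_e$ are binary variables. Then $\bar\xi=(\bar x,\bar y)\in P^0$.

*Step 1: a profile satisfying all the bands gives $\bar\xi\in B_1(P^0)$.* Let $z$ have this profile. We check every disjunction at $(z,\bar y)$. Since $\delta_e\le0$, replacing $\bar y_e$ by $0$ or by $1$ leaves the point in $P^0_{01}$. This settles the disjunction on $y_e$.

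For a fractional component $z_i^t$, let $s=Lz_i^t$ and take $z^\pm$ from Proposition 1(b). Put

$$p_e=\max(d_e(s),0),\qquad p'_e=\max(\delta_e-d_e(s),0),\qquad r_e=\mu_e-p_e-p'_e.$$

At most one of $p_e,p'_e$ is nonzero, and both are at most $\mu_e$, so $0\le r_e\le\mu_e$. Define

$$y_e^+=\frac1M\Big(\frac{p_e}s+\frac{r_e}L\Big),\qquad y_e^-=\frac1M\Big(\frac{p'_e}{L-s}+\frac{r_e}L\Big).$$

The numbers $p_e/s$ and $p'_e/(L-s)$ are the positive parts of $a_ex(z^\pm)+\beta_e$. Hence $y^\pm\in[0,1]^q$ and $(z^\pm,y^\pm)\in P^0_{01}$. Also $sy^++(L-s)y^-=L\bar y$. This is the required decomposition.

*Step 2: if $\bar\xi\in B_1(P^0)$, the enforced inequalities hold.* Take $(z,\bar y)\in C(P^0_{01})$ with $x(z)=\bar x$, and let $f$ be the profile of $z$. For each $i$ and $s$, Proposition 1(a) supplies a vector $(w,v)$, whose $y$-part satisfies $0\le v\le L\bar y$.

If the only positive entry of $a_e$ is at $i$, then $a_ef(s)\le a_ew$, so

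$$d_e(s)\le a_ew+\beta_es\le Mv_e\le\mu_e.$$

If the only negative entry is at $i$, then $a_ef(s)\ge a_ew$, so

$$\delta_e-d_e(s)\le a_e(L\bar x-w)+\beta_e(L-s)\le M(L\bar y_e-v_e)\le\mu_e.$$

The latter says that $d_e(s)\ge\lambda_e$.

*Step 3: fixing the point.* Add a binary variable $\zeta$. Replace each inequality $g\xi\le\theta$ of $P^0$, bounds included, by the pair of linear inequalities

$$g\xi+(\theta-g\bar\xi)\,|2\zeta-1|\le\theta.$$

Call the result $P$, and let $x^*=(\bar\xi,\frac12)$. Then $P^0\times\{\frac12\}\subseteq P\subseteq P^0\times[0,1]$, and the only points of $P$ with $\zeta\in\{0,1\}$ are $(\bar\xi,0)$ and $(\bar\xi,1)$.

If $\bar\xi\in B_1(P^0)$, then $x^*\in B_1(P)$: keep $\zeta=\frac12$ in the old disjunctions, and change only $\zeta$ in the new one. Conversely, the disjunction on $\zeta$ forces $\xi=\bar\xi$ at every point of $C(P_{01})$. Deleting $\zeta$ from the other decompositions then shows that $\bar\xi\in B_1(P^0)$. ∎

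From now on, $L=2N+1$ for an integer $N\ge1$.

**Definition 4.** (Clocks) For $\varphi\in\{0,\frac12,1,\frac32\}$, let

$$c_\varphi(s)=-\int_0^s\Big\lfloor\frac{t-\varphi}2\Big\rfloor dt.$$

Its slope drops by one at each point of $\varphi+2\mathbb Z$. The clock variable $x_\varphi$ has target $c_\varphi(L)/L$, and its bounds are the least and greatest slopes of $c_\varphi$ on $(0,L)$. The clock bands are

$$0\le f_1-f_0-\frac s2\le\frac12,\qquad -\frac14\le f_{3/2}-f_{1/2}-\frac s2\le\frac14. \tag{3}$$

**Proposition 3** *Conditions (3) are bands, and all four of their inequalities are enforced. Their only solution with the prescribed bounds and targets is $f_\varphi=c_\varphi$.*

**Proof:** Fix $\varphi\in\{0,\frac12\}$, and let $\Delta=c_{\varphi+1}-c_\varphi-s/2$. Its slope is $\frac12$ on $(\varphi,\varphi+1)+2\mathbb Z$ and $-\frac12$ on the remaining intervals.

For $\varphi=0$, its range is $[0,\frac12]$, it ends at $\Delta(L)=\frac12$, and it has $K=L-1$ kinks. For $\varphi=\frac12$, its range is $[-\frac14,\frac14]$, it ends at $\Delta(L)=0$, and it has $K=L$ kinks. So (3) are bands, and the clocks satisfy them. Each band has one positive and one negative coefficient.

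Now let $d=f_{\varphi+1}-f_\varphi-s/2$ come from any solution. The ranges of the two variables add up to $K$, so their profiles have at most $K$ kinks in total. Thus $d$ has at most $K+1$ maximal monotone pieces. Its slopes lie in $\mathbb Z+\frac12$ and its band has width $\frac12$, so each piece has length at most $1$. When $\varphi=\frac12$, the first and last pieces have length at most $\frac12$, because $d(0)=d(L)=0$.

In both cases these bounds add up to exactly $L$, so all are attained. Hence $d$ turns precisely at the $K$ kinks of $\Delta$. At each of them, exactly one of the two profiles lowers its slope, by exactly one unit. Both ranges are used in full, so both profiles start with their greatest permitted slopes.

Therefore $d=\Delta$. Its local maxima are the kinks of $f_{\varphi+1}$ and its local minima are those of $f_\varphi$. This determines both profiles. ∎

## 4. Embedding a multistage linear program

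With the clocks fixed, further profiles can store numbers as small displacements of their linear pieces.

**Definition 5.** (Signal system) The unknowns are $\sigma_j(m)$, for finitely many *signals* $j$ and for $m=0,\dots,2N$. Each signal has a parity $r_j\in\{0,1\}$, and congruences are modulo 2. There are three kinds of constraints:

* (S1) For every $j$: $\ \sigma_j(m)+\sigma_j(m+1)\le1$ for all $m\equiv r_j$ with $m<2N$.
* (S2) For each triple $(a,\theta,r)$ in a given list: $\ \sum_ja_j\sigma_j(m)\ge\theta$ for all $m\equiv r$. Here $a\ge0$, $\sum_ja_j=1$, $\theta\in[0,1]$ and $r\in\{0,1\}$.
* (S3) For given sets $J_0,J_1$: $\ \sigma_j(0)=0$ for $j\in J_0$, and $\sigma_j(2N)=0$ for $j\in J_1$.

**Proposition 4** *From a signal system, with $N$ in binary, one can build in polynomial time a polytope $P$ with $b\le2N+2$ and a point $x^*$ such that:*

*(i) if the system has a solution with values in $[0,1]$, then $x^*\in B_1(P)$;*

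*(ii) if $B_1(P)\ne\emptyset$, then the system has a real solution.*

*The numbers of variables and inequalities of $P$ are linear in the number of signals and triples, and do not depend on $N$.*

**Proof:** For $m\in\mathbb Z$, let

$$\ell_m(s)=\frac{m(m+1)}2-ms,\qquad \pi=\min_m\ell_m.$$

Since $\ell_{m+1}(s)-\ell_m(s)=m+1-s$, we have $\pi=\ell_m$ on $[m,m+1]$. For $r\in\{0,1\}$, we use two approximations of $\pi$.

The first is $G_r=\min_{m\equiv r}(\ell_m+\ell_{m+1})/2$. On $[m,m+2]$ with $m\equiv r$, the minimum is attained by $m$, and $G_r-\pi=|m+1-s|/2$. Thus $0\le G_r-\pi\le\frac12$. Since $L$ is odd, the values of $G_r-\pi$ at $0$ and $L$ add up to $\frac12$.

The second is the linear interpolant $H_r$ of $\pi$ at the points $m+\frac12$ with $m\equiv r$. Its slope on $[m+\frac12,m+\frac52]$ is $-(m+1)$. Thus $0\le\pi-H_r\le\frac12$, with value $\frac12$ at every integer.

The slopes of $G_r$ and $H_r$ drop by two at the points of $r+2\mathbb Z$ and $r+\frac12+2\mathbb Z$ respectively. Hence

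$$G_r-2c_r\quad\text{and}\quad H_r-2c_{r+1/2}\quad\text{are affine functions of }s. \tag{4}$$

*Construction.* Take the four clock variables with the bands (3). For each signal $j$, add a variable with target $\pi(L)/L$ and bounds $[-L,1]$. Lower its upper bound to $0$ if $j\in J_0$, and raise its lower bound to $-(L-1)$ if $j\in J_1$. Impose

$$-\tfrac58\le f_j-G_{r_j}\le\tfrac18\qquad\text{for each signal }j, \tag{5}$$

$$\tfrac\theta4\le\sum_ja_jf_j-H_r\le1-\tfrac\theta4\qquad\text{for each triple }(a,\theta,r). \tag{6}$$

Here $G_r$ and $H_r$ are written, using (4), as twice the profile of a clock variable plus an affine function. The endpoint values computed above show that (5) and (6) are bands. The upper inequality of (5) and the lower inequality of (6) are enforced. All targets are sums of arithmetic progressions, so they are computable in polynomial time. We obtain $P$ and $x^*$ from Proposition 2.

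*Proof of (i).* Given a solution in $[0,1]$, put $\sigma_j(-1)=\sigma_j(L)=0$. Give the clock variables the profiles $c_\varphi$, and define on $[0,L]$

$$f_j=\min_{-1\le m\le L}\Big(\ell_m+\frac{\sigma_j(m)}4\Big).$$

Then $\pi\le f_j\le\pi+\frac14$, $f_j(0)=0$ and $f_j(L)=\pi(L)$. The term $m=-1$ is redundant if $\sigma_j(0)=0$, and the term $m=L$ is redundant if $\sigma_j(L-1)=0$. So the slopes respect the bounds.

The lower inequality of (5) holds because $f_j-G_{r_j}\ge-\frac12$. For the upper one, take $m\equiv r_j$ with $-1\le m\le L-1$. On $[m,m+2]\cap[0,L]$,

$$f_j\le\frac{\ell_m+\ell_{m+1}}2+\frac{\sigma_j(m)+\sigma_j(m+1)}8\le G_{r_j}+\frac18.$$

These intervals cover $[0,L]$.

The middle term of (6) is at most $\frac34$, which gives the upper inequality. It is concave between consecutive kinks of $H_r$, so the lower inequality needs checking only at these kinks and at $0$ and $L$. At $0$ and $L$ its value is $\frac12$. At a kink $s=m+\frac12$, we have $H_r(s)=\ell_m(s)$, and every other line $\ell_{m'}$ exceeds $\ell_m$ by at least $\frac12$. So $f_j(s)=\ell_m(s)+\sigma_j(m)/4$, and (S2) gives the inequality. Proposition 2(i) now applies.

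*Proof of (ii).* By Propositions 2(ii) and 3, there is a profile whose clocks are the $c_\varphi$ and which satisfies the enforced inequalities in (5) and (6). Define

$$\sigma_j(m)=4\max_{0\le s\le L}\big(f_j(s)-\ell_m(s)\big).$$

If $j\in J_0$, then $f_j-\ell_0$ is nonincreasing and vanishes at $0$. If $j\in J_1$, then $f_j-\ell_{L-1}$ is nondecreasing and vanishes at $L$. This proves (S3). Evaluating the lower inequality of (6) at $s=m+\frac12$ proves (S2).

Finally, let $m\equiv r_j$. The slopes of $f_j$ are nonincreasing integers. So there is a point $s^*\in[0,L]$ with all slopes at least $-m$ to its left, and all slopes at most $-m-1$ to its right. This point maximizes both $f_j-\ell_m$ and $f_j-\ell_{m+1}$. Therefore

$$\frac{\sigma_j(m)+\sigma_j(m+1)}8=f_j(s^*)-\frac{\ell_m(s^*)+\ell_{m+1}(s^*)}2\le f_j(s^*)-G_{r_j}(s^*)\le\frac18,$$

which is (S1). ∎

The sign restrictions in a signal system can be removed by storing each number together with its complement.

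**Definition 6.** (Trajectory problem) The data are a rational polytope $R\subseteq[0,1]^D\times[0,1]^D$, described by $q$ inequalities including the bounds, sets $I_0,I_1\subseteq\{1,\dots,D\}$, and an integer $N\ge1$ in binary. A trajectory is a sequence $v_0,\dots,v_N$ such that $(v_{\tau-1},v_\tau)\in R$ for $\tau=1,\dots,N$, $v_0$ vanishes on $I_0$, and $v_N$ vanishes on $I_1$.

**Proposition 5** *From a trajectory problem one can build in polynomial time a point $x^*$ and a polytope $P$, with $O(D+q)$ variables and inequalities and with $b\le2N+2$, such that $x^*\in B_1(P)$ if a trajectory exists, and $B_1(P)=\emptyset$ otherwise.*

**Proof:** We may assume that each inequality of $R$ has a nonzero coefficient and holds somewhere in the unit cube. Use four vectors of $D$ signals: $\alpha,\bar\alpha$ of parity $0$, and $\beta,\bar\beta$ of parity $1$. Impose the following constraints of type (S2), each divided by the sum of its coefficients:

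* At all times, $\alpha+\bar\alpha\ge\mathbf 1$ and $\beta+\bar\beta\ge\mathbf 1$.
* At even times, $\alpha+\bar\beta\ge\mathbf 1$ and $\bar\alpha+\beta\ge\mathbf 1$.
* At odd times, the inequalities expressing $(\bar\alpha,\bar\beta)\in R$, written in the form "$\ge$". Remove negative coefficients by substituting $1-\alpha_i$ for $\bar\alpha_i$, or $1-\beta_i$ for $\bar\beta_i$. The normalized right-hand side is at most $1$. If it is negative, raise it to $0$.

Also impose $\alpha_i(0)=0$ for $i\in I_0$ and $\beta_i(2N)=0$ for $i\in I_1$.

A trajectory gives a solution in $[0,1]$ by setting

$$\alpha(2\tau)=\beta(2\tau)=v_\tau,\qquad \alpha(2\tau-1)=\mathbf 1-v_{\tau-1},\qquad \beta(2\tau-1)=\mathbf 1-v_\tau,$$

with $\bar\alpha=\mathbf 1-\alpha$ and $\bar\beta=\mathbf 1-\beta$.

Conversely, take a real solution and an even $m<2N$. The sum

$$\alpha_i(m)+\alpha_i(m+1)+\bar\alpha_i(m)+\bar\alpha_i(m+1)$$

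is at most $2$ by (S1), and at least $2$ by the first group of constraints. So all four inequalities involved are tight. It follows that $\bar\alpha=\mathbf 1-\alpha$ at times $0,\dots,2N-1$, and that $\bar\alpha(2\tau-1)=\alpha(2\tau-2)$. In the same way, $\bar\beta=\mathbf 1-\beta$ at times $1,\dots,2N$, and $\bar\beta(2\tau-1)=\beta(2\tau)$.

The second group now gives $\alpha(2\tau)=\beta(2\tau)$ for $0<\tau<N$. Put $v_\tau=\alpha(2\tau)$ for $\tau<N$, and $v_N=\beta(2N)$. By the third group, this is a trajectory. Proposition 4 completes the proof. ∎

## 5. Complexity of the projected closure

The next proposition is not new in substance. The encoding of stacks is that of Siegelmann and Sontag [15]. Hardness for linear constraint loops of fixed dimension is proved in [16], and primal and dual constraints are combined for a similar purpose in [17]. We give a proof because we need the exact form of Definition 6, with a horizon linear in the running time.

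**Proposition 6** *Fix a deterministic multitape Turing machine. Given a word $\omega$ and a binary integer $T>|\omega|$ such that the machine halts on $\omega$ within $T$ steps, one can build in polynomial time a trajectory problem that is feasible if and only if $\omega$ is accepted. The numbers $D$ and $q$ depend only on the machine, and $N=O(T)$.*

**Proof:** Replace the machine by one with $h$ binary stacks and absorbing halting states, which halts within $T'=O(T)$ steps. Encode the state by an indicator vector. Encode a stack $a_1a_2\dots$, top first, by $s=\sum_i(2a_i+1)4^{-i}\in[0,1)$.

Let $\operatorname{sat}(t)=\min(1,\max(0,t))$. Then $\operatorname{sat}(4s)$ indicates that the stack is nonempty, and $\operatorname{sat}(4s-2)$ indicates that its top is $1$. Pushing $a$, popping $a$ and doing nothing are the affine maps $(s+2a+1)/4$, $4s-2a-1$ and $s$.

One step of the machine is computed by three layers of units. Each unit applies $\operatorname{sat}$ to an affine function of the preceding layer, and the first layer reads the current configuration.

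1. The first layer copies the configuration and computes the two indicators for each stack.
2. The second layer copies the stacks $s_j$. For each rule $\rho$, specified by a state and $h$ top symbols (possibly "empty"), it computes $\chi_\rho=\operatorname{sat}(\Sigma_\rho-h)$. Here $\Sigma_\rho$ is the sum of the indicators of these $h+1$ conditions.
3. The third layer copies each $\chi_\rho$ and computes $\operatorname{sat}(\psi_{\rho j}(s_j)-4(1-\chi_\rho))$, where $\psi_{\rho j}$ is the operation of rule $\rho$ on stack $j$. One further unit $\nu$ adds the $\chi_\rho$ of the rules leading to a non-accepting state.

The new configuration is a linear function of the third layer. Feed this function back into the first layer, adding $(1-e)$ times the initial configuration, where $e$ is an extra unit with constant input $1$. Start all units at $0$ and update them simultaneously. At time $3t$, the third layer describes step $t$. So at time $N=3T'$, the unit $\nu$ vanishes exactly when $\omega$ is accepted.

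Since $\operatorname{sat}(t)=\max(t,0)-\max(t-1,0)$, doubling the units gives a recurrence

$$u_0=0,\qquad u_\tau=\max(Au_{\tau-1}+a,\,0). \tag{7}$$

Its dimension, its coefficients and all the $u_\tau$ are bounded by constants depending only on the machine. A designated coordinate of $u_N$ vanishes exactly when $\omega$ is accepted.

We now express (7) by linear constraints. Choose a rational constant $\varepsilon\in(0,\frac12]$ such that $\|\varepsilon A^\top p\|_\infty\le\frac12$ whenever $\|p\|_\infty\le2$. For $\tau=1,\dots,N$, impose

$$\begin{aligned}
&u_\tau\ge0,\qquad u_\tau\ge Au_{\tau-1}+a,\\
&0\le p_\tau\le2\cdot\mathbf 1,\qquad p_\tau\le\mathbf 1+\varepsilon A^\top p_{\tau+1},\\
&\eta_\tau=\mathbf 1^\top u_\tau-a^\top p_\tau+\varepsilon\eta_{\tau+1},
\end{aligned}\tag{8}$$

with $u_0=0$, $p_{N+1}=0$ and $\eta_{N+1}=0$. The terms containing $A$ telescope in the following sum, so

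$$\eta_1=\sum_{\tau=1}^N\varepsilon^{\tau-1}\Big[p_\tau^\top(u_\tau-Au_{\tau-1}-a)+u_\tau^\top(\mathbf 1+\varepsilon A^\top p_{\tau+1}-p_\tau)\Big].$$

All coordinatewise products in this sum are nonnegative.

Suppose $\eta_1=0$. If a coordinate of $u_\tau$ is positive, then the same coordinate of $p_\tau$ is at least $\frac12$, and so $u_\tau$ equals $Au_{\tau-1}+a$ in that coordinate. Thus (7) holds.

Conversely, given (7), define $p_\tau$ backwards, equal to $\mathbf 1+\varepsilon A^\top p_{\tau+1}$ on the support of $u_\tau$ and to $0$ elsewhere. This yields a solution of (8) with $\eta_1=0$, and all its variables are bounded by a constant $\kappa\ge2$.

Write $\eta=\eta^+-\eta^-$ with $\eta^\pm\ge0$, and let

$$v_\tau=(u_\tau,\ p_{\tau+1},\ \eta^+_{\tau+1},\ \eta^-_{\tau+1})/\kappa.$$

Then (8) and the unit bounds define $R$. In $v_0$, require $u$ and $\eta^\pm$ to vanish. In $v_N$, require $p$, $\eta^\pm$ and the designated coordinate of $u$ to vanish. ∎

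To pass from one closure to several, we use a standard property of faces. If $\zeta$ is a binary variable, a point with $\zeta=0$ can only be a convex combination of points with $\zeta=0$, and likewise for $\zeta=1$. Hence $C$ commutes with restriction to either face.

**Proposition 7** *Let $P\subseteq S$ be given by inequalities $gx\le\theta$. Choose $W\ge0$ such that $gx\le\theta+W$ on $S$ for each of them, and define*

$$P'=\{(x,\zeta)\in S\times[0,1]: gx\le\theta+W(1-|2\zeta-1|)\text{ for each inequality}\},$$

*with $\zeta$ binary. Then $B_k(P)\times\{\frac12\}\subseteq B_{k+1}(P')$. If $B_k(P)=\emptyset$, then $B_{k+1}(P')=\emptyset$.*

**Proof:** Write $Q_j=C^j(P_{01})$, $Q'_j=C^j(P'_{01})$ and $Q_{-1}=Z$. The faces $\zeta=0$ and $\zeta=1$ of $Q'_j$ are copies of $Q_j$. This proves the second assertion.

For the first, we show by induction that $Q_{j-1}\times\{\frac12\}\subseteq Q'_j$. For $j=0$, this follows from the choice of $W$. Assume it for $j$, and let $z\in Q_j$.

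The points $(z,0)$ and $(z,1)$ lie in $Q'_j$, which settles the disjunction on $\zeta$. For any other disjunction, $z$ is a convex combination of points of $Q_{j-1}$ that satisfy it; when $j=0$, use Proposition 1(b). Appending $\zeta=\frac12$ puts these points in $Q'_j$. Hence $(z,\frac12)\in Q'_{j+1}$. ∎

**Theorem 8** *For every fixed $k\ge1$ there is a constant $n_k$ with the following property. For pure integer programs (1) with at most $n_k$ variables and $n_k$ inequalities, and with data in binary, each of these problems is EXPTIME-complete:*

*(a) decide whether $B_k(P)$ is empty;*

*(b) decide whether a given rational point belongs to $B_k(P)$;*

*(c) given a feasible program (1), decide whether $\min\{cx:x\in B_k(P)\}\le0$.*

*Moreover, for every $\delta>0$, no deterministic multitape Turing machine solves any of them in time $b^{1-\delta}$ times a polynomial in the input size.*

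**Proof:** Applying the disjunctive formulation of [3] $k$ times describes $B_k(P)$ by a linear program whose size is polynomial in $b$ and the input size. So all three problems are in EXPTIME.

Fix a machine, a word $\omega$ and a time bound $T$. Apply Propositions 6 and 5, and then apply Proposition 7 a total of $k-1$ times. In polynomial time we obtain a point $x^*$ and a polytope $P$ with $b=O(T)$, whose numbers of variables and inequalities depend only on $k$ and the machine. If $\omega$ is accepted, then $x^*\in B_k(P)$. Otherwise $B_k(P)=\emptyset$. This is a reduction to (b), and to the complement of (a).

For (c), add a binary variable $\zeta$ and replace each inequality $gx\le\theta$ by $gx\le\theta+W\zeta$, with $W$ as in Proposition 7, keeping the box. The new program has integer points with $\zeta=1$, and its face $\zeta=0$ is $P$. So the minimum of $\zeta$ over its $k$-th projected closure is zero exactly when $B_k(P)\ne\emptyset$.

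Choosing a machine for an EXPTIME-complete language proves hardness, since EXPTIME is closed under complement.

For the last assertion, the time hierarchy theorem [12] gives a language decidable in time $O(2^{|\omega|})$ but not in time $O(2^{|\omega|}/|\omega|^2)$. Its instances reduce to polytopes with $b=O(2^{|\omega|})$. An algorithm with the stated running time would decide this language in time $2^{(1-\delta)|\omega|}|\omega|^{O(1)}$, where we may assume $\delta<1$. This is a contradiction. Take $n_k$ large enough for both machines. ∎

**Remark 9** The dimension in (a) must grow with $k$, because $B_n(P)$ is empty exactly when $P\subseteq\mathbb R^n$ has no integer point.

To see this, let $z\in C^j(P_{01})$ with $j\ge1$, and suppose that block $i$ is not binary. Let $t$ be the last index with $z_i^t>0$. The disjunction on $z_i^t$ yields a point of $C^{j-1}(P_{01})$ in which block $i$ is binary and all previously binary components are unchanged. At most $n$ such steps produce an integer point. So for fixed $n\le k$, problem (a) is polynomial by [13].

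**Remark 10** No procedure running in time $b^{o(1)}$ times a polynomial can always produce a linear program that is feasible exactly when $B_k(P)$ is nonempty, since solving that program would contradict Theorem 8. In particular, expanding only a short, efficiently chosen part of each range, as suggested in [14], cannot always reproduce the closure.

## 6. Conclusion

We have shown that the cost of Roy's expansion is inherent in the projected closure. Even in fixed dimension, an exact algorithm cannot replace the factor $b$ by any smaller power of $b$. The same disjunctions used in the original space give a closure with polynomial-time membership, so the difficulty comes from requiring all disjunctions to agree on one vector $z$.

The result concerns the full closure and exact answers. It does not limit heuristics that generate only some of the cuts. Our reduction stores a tape in the digits of a few numbers, and we prove no hardness of approximation. The constants $n_k$ have not been optimized.

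It remains open to find the least dimension in which membership in $B_1(P)$ is hard, and to decide whether the bound can be approximated to a given number of digits in polynomial time when the dimension is fixed.

## References

[1] M. Aprile, M. Conforti, and M. Di Summa, *Binary extended formulations and sequential convexification*, arXiv:2106.00354.

[2] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, *On the complexity of value iteration*, ICALP 2019, arXiv:1807.04920.

[3] E. Balas, S. Ceria, and G. Cornuéjols, *A lift-and-project cutting plane algorithm for mixed 0-1 programs*, Mathematical Programming **58** (1993), 295–324.

[4] A. Basu, M. Conforti, M. Di Summa, and H. Jiang, *Split cuts in the plane*, SIAM Journal on Optimization **31** (2021), 331–347.

[5] A. Bockmayr and F. Eisenbrand, *Cutting planes and the elementary closure in fixed dimension*, Mathematics of Operations Research **26** (2001), 304–312.

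[6] M. Bodur, S. Dash, and O. Günlük, *Cutting planes from extended LP formulations*, Mathematical Programming **161** (2017), 159–192.

[7] P. Bonami and F. Margot, *Cut generation through binarization*, Mathematical Programming **154** (2015), 197–223.

[8] L. Bordeaux, G. Katsirelos, N. Narodytska, and M. Y. Vardi, *The complexity of integer bound propagation*, Journal of Artificial Intelligence Research **40** (2011), 657–676.

[9] A. Caprara and A. N. Letchford, *On the separation of split cuts and related inequalities*, Mathematical Programming **94** (2003), 279–294.

[10] S. Dash, O. Günlük, and R. Hildebrand, *Binary extended formulations*, arXiv:1801.01208.

[11] F. Eisenbrand, *On the membership problem for the elementary closure of a polyhedron*, Combinatorica **19** (1999), 297–300.

[12] F. C. Hennie and R. E. Stearns, *Two-tape simulation of multitape Turing machines*, Journal of the ACM **13** (1966), 533–546.

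[13] H. W. Lenstra, Jr., *Integer programming with a fixed number of variables*, Mathematics of Operations Research **8** (1983), 538–548.

[14] J.-S. Roy, *"Binarize and Project" to generate cuts for general mixed-integer programs*, Algorithmic Operations Research **2** (2007), no. 1, 37–51.

[15] H. T. Siegelmann and E. D. Sontag, *On the computational power of neural nets*, Journal of Computer and System Sciences **50** (1995), 132–150.

[16] *On the termination of linear constraint loops*, preprint, arXiv:2612.20477, Section 11.

[17] *Continuous reachability in Petri nets with ordered data*, preprint, arXiv:2612.43040, Appendix G.
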